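# A polynomial-time supermemory method with subquadratic storage for smooth convex minimization and a class of monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods that keep a few vectors in place of a matrix have complexity bounds that are polynomial in the condition number. Cutting-plane methods depend on it logarithmically, but store $n^2$ numbers. We show that, for smooth convex functions, logarithmic dependence does not require quadratic storage. Let $f:R^n\to R$ be convex, with a bounded and Lipschitz continuous Hessian. Let $\ell$ bound the logarithms of $n$, these two constants, $|f(0)|$, the norm of a minimizer and $1/\epsilon$. For every fixed $\delta>0$, a randomized method finds an $\epsilon$-minimizer from values of $f$ in time polynomial in $n$ and $\ell$, using $O(n^{4/3+\delta}\ell)$ bits. The same bounds hold for convex-constrained monotone equations, provided that the mapping comes from a smooth convex–concave function that can be evaluated and the constraint set has a smooth penalty. The main tool is a concentration theorem for Hessians of convex functions on random subspaces of small dimension.

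**Keywords** Monotone equations · Supermemory method · Convex minimization · Storage · Polynomial complexity

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 65H10

## 1 Introduction

This paper concerns the storage needed to solve

$$F(x)=0,\quad x\in X, \tag{1.1}$$

where $F:R^n\to R^n$ is monotone and $X$ is closed and convex. The basic case is $F=\nabla f$ and $X=R^n$, that is,

$$\min_{x\in R^n} f(x) \tag{1.2}$$

with $f$ convex. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_p$ for Schatten norms, and $A[h]=h^TAh$.

Supermemory methods go back to Cragg and Levy (1969). They replace the matrix of a Newton-type method by several remembered vectors. Ou and Liu (2017) brought this idea to (1.1), in the hope that multi-step information would give fast convergence without a stored matrix, and proved global convergence. The general complexity bounds known for matrix-free methods are polynomial in $1/\epsilon$ or in the condition number. By contrast, the ellipsoid method is polynomial in $n$ and in the logarithms of these quantities (Nemirovski and Yudin 1983), but it stores an $n\times n$ matrix.

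Woodworth and Srebro (2019) asked what is possible between these extremes in convex minimization. Marsden et al. (2022), Blanchard et al. (2023a), Chen and Peng (2023) and Menart et al. (2026) proved that limited storage increases the number of evaluations by factors polynomial in $n$. For feasibility problems with a separation oracle, superpolynomial lower bounds are known, see Blanchard (2024) and Yu and Blanchard (2026). The closest upper bound is due to Blanchard et al. (2023b). Their recursive cutting-plane method uses $O((n^2/p)\log(1/\epsilon))$ bits and $(C(n/p)\log(1/\epsilon))^p$ evaluations, so saving a factor $n^c$ in storage has a cost exponential in $n^c$. To our knowledge, no method with polynomial complexity and $n^{2-c}$ stored numbers was known, even for smooth $f$.

We construct such a method for convex functions with a bounded and Lipschitz continuous Hessian. Both constants enter only through their logarithms. The method is randomized and uses the space of $O(n^{1/3+\delta})$ vectors. It extends to (1.1) when $F$ is given by a smooth saddle function and $X$ by a smooth penalty. We do not treat arbitrary nonsmooth oracles, or general monotone mappings accessible only through values of $F$.

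The method regenerates its metric whenever an entry is needed, by evaluating $f$ near combinations of remembered vectors. A subspace of dimension $n^{\delta}$ can reveal the metric in $n^{2/3}$ directions. This follows from the positivity of the Hessian together with the symmetry of the higher derivatives.

Section 2 describes the algorithm, and Sect. 3 proves the bounds on its time and storage. Section 4 treats monotone equations. Section 5 lists the questions that remain.

## 2 Supermemory algorithm

Let $\ell\ge\max\{1,\log_2 n\}$ be an integer bounding the logarithms of the data, as specified in Sect. 3. Fix $\delta\in(0,2/3)$ and put

$$\gamma=\delta/8,\quad \nu=n\ell,\quad k=\lceil n^{2/3}\rceil,\quad m=\lceil n^{7\gamma}\rceil,\quad \alpha=\nu^{-5},\quad R=2^\ell .$$

Constants, including those in $O(\cdot)$, may depend on $\delta$. By adding dummy variables and enlarging $\ell$, we assume that $n$ is a power of two and exceeds a sufficiently large constant. The letter $\xi$ denotes a standard Gaussian vector.

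Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi''(s)=\min\{\max\{s,0\},1\}$. The algorithm works with

$$\tilde f(x)=f(x)+2^{-3\ell-1}\|x\|^2+2^{3\ell+6}\chi(\|x\|-R). \tag{2.1}$$

It maintains a level $\tau$ and an interior point $c$ of $K=\{x:\tilde f(x)\le\tau\}$. We call $c$ *central* if $c+\alpha(K-K)\subset K$. Let $N$ be the gauge of $K-c$, and define

$$\Phi(h)=N(h)^2+N(-h)^2,\qquad H=\nabla^2\Phi. \tag{2.2}$$

Thus $\Phi$ is the square of a norm, and $H(sh)=H(h)$ for $s\ne0$.

A *batch* consists of a vector $y\in R^n$, an $n\times m$ matrix $V$, and $O(k)$ pairs $(z_i,w_i)\in R^m\times(0,\infty)$. It represents the matrix

$$\sum_i w_iH(y+Vz_i). \tag{2.3}$$

A *record* consists of $(c,\tau)$ and $O(n^{1/3}\log n)$ batches, and represents the sum of their matrices. These matrices are never stored.

The first procedure produces batches that describe $\Phi$ on a given subspace. Its input is an $n\times k$ matrix $B_0$ whose columns can be recomputed on demand. The matrix $B$ below is always held as $B_0$ times a stored matrix of size at most $k\times k$.

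**Procedure 2.1**

**Step 0** Set $B:=B_0$ and $d:=k$.

**Step 1** Using Lemma 3.6, replace $B$ by $BL$, with $L$ invertible, so that

$$\|\mathbb E\,B^TH(B\xi)B-I\|\le 1/4. \tag{2.4}$$

**Step 2** Draw $y$ uniformly from $\alpha n^{-2}(K-c)$, and draw a standard Gaussian $d\times m$ matrix $G$. If $\|G\|>n^2$, repeat this step. Otherwise start a batch with $y$ and $V=BG$, and set $D:=\nu^{-10}I_d$.

**Step 3** Make $n^{30}$ independent probes, each as follows.

(a) Draw $e$ uniformly from the unit sphere of $R^m$, $z_0$ uniformly from the ball of radius $1+1/m$, and $\omega$ uniformly from $[-n^6,n^6]$. Put $v=Ve$.

(b) Use bisection to find $s\in[0,1/m]$ such that $z=z_0+se$ satisfies $v^T\nabla\Phi(y+Vz)=\omega$. If there is no such $s$, reject the probe.

(c) Put $w=1/H(y+Vz)[v]$ and $Y=wB^TH(y+Vz)B$. Accept the probe if $1/2\le\|z\|\le1$ and $\operatorname{tr}Y\le n^6$.

(d) If it is accepted and $\operatorname{tr}(D^{-1}Y)>\nu$, add $(z,w)$ to the batch and set $D:=D+Y$.

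**Step 4** Let the columns of $U$ be orthonormal eigenvectors of $D-\nu^{-10}I$ for its eigenvalues below $\nu^{-10}$, and let $d'$ be their number. If $d'>dn^{-\gamma}$, discard the batch and go to Step 2. Otherwise keep it and set $B:=BU$, $d:=d'$. If $d=0$, stop. Otherwise go to Step 1.

The second procedure replaces an old matrix $A_{\rm old}$ by a record for the current $(c,\tau)$. The constants $a,C_0$ and the number $P=\nu^{O(1)}$ are fixed in Sect. 3, and $P_0=24\nu^3P^3$. For positive definite $A$, let $B_A$ be the matrix obtained by Gram–Schmidt orthonormalization of the coordinate vectors in the inner product of $A$. Thus $B_A^TAB_A=I$.

**Procedure 2.2**

**Step 0** Set $A:=\nu^{-a-3}P_0^{-1}A_{\rm old}$.

**Step 1** Perform $\lceil C_0n^{1/3}\log n\rceil$ rounds. In each round, form $\Omega$ from $k$ randomly chosen distinct columns of the orthogonal Walsh–Hadamard matrix, with its rows multiplied by independent random signs. Apply Procedure 2.1 to $B_0=B_A\Omega$, and add the resulting batches to $A$.

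**Step 2** If some column $b$ of $B_A$ has $\Phi(b)>2P_0$, discard the new batches and go to Step 0. Otherwise erase $A_{\rm old}$ and return the record formed by the new batches.

The complete method can now be stated.

**Algorithm 2.1**

**Step 0** Set $c:=0$, $\tau:=f(0)+2^{3\ell+6}\chi(R)$ and $A:=R^{-2}I$.

**Step 1** If $\|\nabla\tilde f(c)\|\le2^{-2\ell-1}$, return $c$.

**Step 2** Replace $A$ by the output of Procedure 2.2.

**Step 3** Draw two independent uniform points of $K$, by a random walk in the basis $B_A$. Let $c$ be the point with the smaller value of $\tilde f$, and let $\tau$ be the larger value. Go to Step 1.

**Remark 2.1** Step 3 of Algorithm 2.1 is a form of pure adaptive search (Zabinsky and Smith 1992), and is related to the method of Bertsimas and Vempala (2004). The new part is the representation of the metric. A point in (2.3) costs $m$ stored numbers rather than $n$. Moreover, reading a record requires only that record and the oracle, so no recursion through earlier iterations occurs.

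## 3 Convergence analysis

We make the following assumptions.

**A1** The function $f$ is convex, $|f(0)|\le2^\ell$, and $f$ has a minimizer of norm at most $2^\ell$.

**A2** For all $x,y\in R^n$, $\|\nabla^2f(x)\|\le2^\ell$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le2^\ell\|x-y\|$.

Given a rational point and an integer $b$, the oracle returns $f(x)$ with an arbitrary error of at most $2^{-b}$. Only $b=O(\ell)$ is used. Storage includes all working space, and random bits can be read again only if they have been stored. We first analyze Steps 2–4 of Procedure 2.1 and the other tests in exact arithmetic. Rounding is treated in the proof of Theorem 3.9.

Let $|h|_K$ be the gauge of $K-K$. By John's theorem there is a matrix $Q$, used only in the analysis, such that for central $c$

$$|h|_K^2\le\Phi(h)\le2\alpha^{-2}|h|_K^2,\qquad \Phi(h)\le Q[h]\le n\Phi(h). \tag{3.1}$$

Since $\Phi^{1/2}$ is a norm,

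$$|h^T\nabla\Phi(x)|\le2\Phi(x)^{1/2}\Phi(h)^{1/2}. \tag{3.2}$$

The longest chord of $K$ parallel to $h$ has length $\|h\|/|h|_K$. Steiner symmetrization therefore gives

$$\operatorname{vol}K\le\frac{\|h\|}{|h|_K}\operatorname{vol}_{n-1}(K|h^\perp)\le n\operatorname{vol}K, \tag{3.3}$$

where $K|h^\perp$ is the orthogonal projection of $K$.

In the lemmas about the algorithm, we assume that $c$ is central and that $K$ contains a ball of radius $2^{-O(\ell)}$ and lies in $\{\|x\|\le3R\}$. Theorem 3.9 verifies these properties.

**Lemma 3.1** *Each of the following tasks takes time $\nu^{O(1)}$ and $O(n\ell)$ additional bits. For any fixed $C$, the numerical error can be made at most $2^{-C\ell}$, and the failure probability or total variation error at most $\nu^{-C}$.*

1. *Compute $\Phi(h)$, $\nabla\Phi(h)$ or an entry of $H(h)$, for $2^{-O(\ell)}\le\|h\|\le2^{O(\ell)}$. On this range $H$ is $2^{O(\ell)}$-Lipschitz and $2^{-O(\ell)}I\preceq H\preceq2^{O(\ell)}I$.*
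2. *Compute a column of $B_A$, if $2^{-O(\ell)}I\preceq A\preceq2^{O(\ell)}I$ and the entries of $A$ can be computed within these bounds.*
3. *Draw a uniform point of $K$, given such an $A$ with $\nu^{-O(1)}Q\preceq A\preceq\nu^{O(1)}Q$.*

*Proof* Bisection finds the boundary point $x=c+h/N(h)$. Strong convexity and centrality give

$$\beta:=(x-c)^T\nabla\tilde f(x)\ge\tau-\tilde f(c)\ge2^{-O(\ell)}.$$

With $u=\nabla\tilde f(x)/\beta$ and $\Pi=I-(x-c)u^T$, implicit differentiation yields

$$\nabla N(h)=u,\qquad \nabla^2(N^2)(h)=2uu^T+2\beta^{-1}\Pi^T\nabla^2\tilde f(x)\Pi .$$

Part 1 follows from A2, with derivatives computed by finite differences.

If $A_j$ is the leading $j\times j$ submatrix, column $j$ of $B_A$ is $A_j^{-1}e_j/(e_j^TA_j^{-1}e_j)^{1/2}$, padded with zeros. To compute it, replace $A$ by the integer matrix with entries $\lfloor2^bA_{ij}+\omega\rfloor$, where $b=O(\ell)$ and $\omega\in[0,1]$ is one stored random shift. Except with probability $O(n^22^{-b})$, every approximation of an entry to within $2^{-2b}$ gives the correct integer. Hence the integer matrix can be reread consistently. This device is due to Saks and Zhou (1999).

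By Cramer's rule, it remains to compute integer determinants one at a time. Modulo a prime $p>n$, repeated matrix–vector products give the traces of the first $n$ powers in $O(n\log p)$ bits. Newton's identities then give the determinant. Chinese remaindering over primes of size $\nu^{O(1)}$ recovers its $O(n\ell)$ bits. This proves part 2. For faster solvers in linear space, see Liu et al. (2025).

In the basis $B_A$, the gauge $N$ is within a factor $\nu^{O(1)}$ of the Euclidean norm. The grid walk of Applegate and Kannan (1991) samples a log-concave, log-Lipschitz density on a cube. Its time is polynomial in the dimension, the side length, the Lipschitz constant and the reciprocal total variation error, and it stores only its current point. Apply it to $e^{-N}$ on a sufficiently large cube. For a sample $h$ and a uniform $s\in[0,1]$, return $c+s^{1/n}h/N(h)$. This proves part 3. ∎

The next four results establish the concentration theorem. We call the indices of a tensor its *legs*. For a set $\mathcal A$ of legs, the *flattening* $T_{\mathcal A}$ is the matrix with rows indexed by $\mathcal A$ and columns by the other legs.

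Given two legs $i,j$, a *cut* is a set containing $i$ but not $j$. Contracting every other leg with its own independent standard Gaussian vector gives a random matrix $T(g)$. The noncommutative Khintchine inequality (Lust-Piquard 1986) states that, for even $p$ and independent standard normal $g_s$,

$$\mathbb E\Big\|\sum_sg_sY_s\Big\|_p^p\le C_p\big(\|Y_{\rm row}\|_p^p+\|Y_{\rm col}\|_p^p\big), \tag{3.4}$$

where $Y_{\rm row}$ and $Y_{\rm col}$ are the block row and block column formed from the $Y_s$. Applying it to one leg at a time, as in Haagerup and Pisier (1993), gives

$$\mathbb E\|T(g)\|_p^p\le C\sum_{\text{cuts }\mathcal A}\|T_{\mathcal A}\|_p^p. \tag{3.5}$$

A *frame* on a set $\mathcal B$ of legs is a matrix $J$ with orthonormal columns whose rows are indexed by $\mathcal B$. We regard its column index as an extra leg $*$, and write $TJ$ for the contraction over $\mathcal B$. The frame is *$\Lambda$-spread with root* $j\in\mathcal B$ if every flattening of $J$ that separates $*$ from $j$ has operator norm at most $\Lambda$. In Lemmas 3.2–3.4, constants depend only on $q$ and $\gamma$, and $n$ is large in terms of these.

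**Lemma 3.2** *Let $T\ne0$ have at most $q$ legs and at most $n^q$ entries, and let $i\ne j$ be legs. There is a cut $\mathcal A$ such that both $\mathcal A$ and its complement carry a $Cn^{\gamma/q}$-spread frame $J$ with $\|TJ\|_2\ge\|T\|_2/C$. The roots are $i$ and $j$, respectively.*

*Proof* Assume $\|T\|_2=1$. For a matrix $Y$ with singular values $\sigma_s$, put

$$\kappa_\Lambda(Y)=\sum_s\min\{\sigma_s^2,\sigma_s^4/\Lambda^2\},$$

and let $\mu(\Lambda)=\sum_{\text{cuts}}\kappa_\Lambda(T_{\mathcal A})$. We first show that

$$\mathbb E\,\kappa_\Lambda(T(g))\le C\mu(\Lambda). \tag{3.6}$$

Consider a sum $\sum g_sY_s$. Let $\Pi$ and $\Pi'$ be the spectral projections of $\sum Y_sY_s^T$ and $\sum Y_s^TY_s$ for the interval $[0,\Lambda^2]$, and set $Y_s'=\Pi Y_s\Pi'$. Then $\sum\|Y_s-Y_s'\|_2^2$ is at most the sum of the squares of those singular values of $Y_{\rm row}$ and $Y_{\rm col}$ that exceed $\Lambda$. By (3.4), $\mathbb E\|\sum g_sY_s'\|_4^4$ is at most $C$ times the sum of the fourth powers of the remaining singular values. Weyl's inequalities give $\kappa_\Lambda(Y+Y')\le32(\kappa_\Lambda(Y)+\kappa_\Lambda(Y'))$. Hence

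$$\mathbb E\,\kappa_\Lambda\Big(\sum g_sY_s\Big)\le C\big(\kappa_\Lambda(Y_{\rm row})+\kappa_\Lambda(Y_{\rm col})\big),$$

and iteration over the legs proves (3.6).

Next we select a scale. Put $\Lambda_s=n^{-q+s\gamma/q}$, and let $\theta>0$ be a small constant. We have $\mu(\Lambda_0)\ge1/2$. Once $\Lambda_s\ge1$, we also have $\mu(\Lambda_{s+1})=n^{-2\gamma/q}\mu(\Lambda_s)$. So the first $s$ with $\mu(\Lambda_{s+1})\le\theta\mu(\Lambda_s)$ is at most $q^2/\gamma+1$, and it satisfies $\mu(\Lambda_s)\ge\theta^s/2$. Write

$$\Lambda=\Lambda_s,\qquad \Lambda'=\Lambda_{s+1},\qquad \eta^2=2^{-q-1}\mu(\Lambda).$$

Then $\eta\le1$, and $\eta$ is bounded below by a positive constant.

Obtain $\tilde Y$ from $T(g)$ by reducing to $\Lambda'$ all singular values above $\Lambda'$. Define $S=\mathbb E[\tilde Y\otimes g_1\otimes g_2\otimes\cdots]$, where the $g_s$ are the contracted Gaussian vectors. For any cut and any unit tensors $u,u'$ on its two sides,

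$$\langle S,u\otimes u'\rangle=\mathbb E\,u(g)^T\tilde Yu'(g)\le\Lambda'.$$

Thus $\|S_{\mathcal A}\|\le\Lambda'$ for all cuts simultaneously. By Bessel's inequality and (3.6),

$$\|T-S\|_2^2\le\mathbb E\,\kappa_{\Lambda'}(T(g))\le C\theta\mu(\Lambda)\le\eta^2/64,$$

provided that $\theta$ is small enough in terms of $q$.

Choose a cut with $\kappa_\Lambda(T_{\mathcal A})\ge2\eta^2$. Singular values below $\eta\Lambda$ contribute at most $\eta^2$, so the squares of the others sum to at least $\eta^2$. The Frobenius distance from $T_{\mathcal A}$ to the operator norm ball of radius $\eta\Lambda/2$ is therefore at least $\eta/2$. For $S_{\mathcal A}$ this distance is at least $3\eta/8$.

Take as frames the left and the right singular vectors of $S_{\mathcal A}$ for the singular values above $\eta\Lambda/2$. Each frame satisfies $\|TJ\|_2\ge3\eta/8-\eta/8$. Each is obtained by applying to the opposite side of $S$ a linear map of norm at most $2/(\eta\Lambda)$. Hence each is $2\Lambda'/(\eta\Lambda)$-spread. ∎

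The following contraction argument is modelled on the construction of cut trees (Gomory and Hu 1961). Its conclusion is a tensor analogue of the existence of pendant pairs for symmetric submodular functions (Queyranne 1998).

**Lemma 3.3** *Let $T\ne0$ have $q\ge2$ legs, each of dimension at most $n$. Some set of $q-1$ legs carries a $Cn^\gamma$-spread frame $J$ with $\|TJ\|_2\ge\|T\|_2/C$.*

*Proof* Start with the identity frame on one leg, which is 1-spread. Suppose that $J$ is a $\Lambda$-spread frame on $\mathcal B$, and that two legs $i,j$ lie outside $\mathcal B$. Call the column leg of $J$ by the name $o$. Apply Lemma 3.2 to $TJ$ and the pair $i,j$, and let $U$ be the frame on the side containing $o$. We may assume that its root is $j$.

Contracting $U$ and $J$ over $o$ gives a frame $J'$ on a set that contains $\mathcal B\cup\{j\}$ but not $i$. It satisfies $\|TJ'\|_2\ge\|TJ\|_2/C$.

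Regard a flattening of $J'$ as a linear map with $*$ among its inputs and $j$ among its outputs. If the old root is an output, this map is obtained by applying $U$ with $o$ as an output and then $J$ with $o$ as an input. If the old root is an input, apply $J$ first with $o$ as an output and then $U$. In both cases the flattening of $J$ separates $o$ from its root, and that of $U$ separates $*$ from $j$. So $J'$ is $C\Lambda n^{\gamma/q}$-spread. After at most $q-2$ steps, only one leg remains outside. ∎

For a function $\varphi$ on $R^d$, let $T_q$ be the $q$th derivative of $u\mapsto\mathbb E\varphi(u+\xi)$ at zero. This tensor is symmetric.

**Lemma 3.4** *Let $d\le n$, and let $\varphi:R^d\to R$ be convex with Lipschitz continuous gradient. Suppose that*

$$M:=\mathbb E\nabla^2\varphi(\xi)\preceq2I,\qquad \mathbb E\varphi(\xi)^2\le n^5. \tag{3.7}$$

*Then $\|T_q\|_2^2\le Cdn^{4\gamma}$ for each fixed $q\ge3$.*

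*Proof* Assume $T_q\neq0$. Take $J$ from Lemma 3.3, and let $W=T_qJ/\|T_qJ\|_2$, a matrix with $d$ rows. Write $\xi=(g_0+\cdots+g_{q-2})/\sqrt{q-1}$, and let $\hat H$ be the expectation of $\nabla^2\varphi(\xi)$ over $g_0$. Let $J(g)$ be obtained by contracting all legs of $J$ except $*$ and the root with $g_1,\dots,g_{q-2}$.

Since $T_q$ is symmetric, any two of its legs can serve as the Hessian indices. Gaussian integration by parts therefore gives

$$\|T_qJ\|_2=(q-1)^{(q-2)/2}\,\mathbb E\langle\hat H,WJ(g)\rangle .$$

Because $\hat H\succeq0$, the Cauchy–Schwarz inequality yields

$$\|T_q\|_2^2\le C\,\mathbb E\operatorname{tr}(W^T\hat HW)\cdot\mathbb E\big[\|J(g)\|^2\operatorname{tr}\hat H\big]. \tag{3.8}$$

The first expectation is at most 2. The event $\|J(g)\|\le n^{2\gamma}$ contributes at most $2dn^{4\gamma}$ to the second.

For the complementary event, use $\operatorname{tr}\hat H=(q-1)\mathbb E_{g_0}[\varphi(\xi)(\|g_0\|^2-d)]$, which gives $\mathbb E(\operatorname{tr}\hat H)^2\le Cn^6$. By (3.5), $\mathbb E\|J(g)\|^p\le Cn^{q+\gamma p}$. Hence

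$$\mathbb E\big[\|J(g)\|^4;\ \|J(g)\|>n^{2\gamma}\big]\le Cn^{q+8\gamma-\gamma p}\le Cn^{-6}$$

for a sufficiently large fixed $p$. The complementary event thus contributes $O(1)$ to (3.8). ∎

**Corollary 3.5** *Under the hypotheses of Lemma 3.4, let $G$ be a standard Gaussian $d\times m$ matrix, and let $H_G$ be the average of $\nabla^2\varphi(Gz)$ over unit vectors $z\in R^m$. Then*

$$\mathbb E\|H_G-M\|_2^2\le dn^{-2\gamma}.$$

*Proof* For independent uniform unit vectors $z,z'$, put $\rho_s=\mathbb E(z^Tz')^s$. The Hermite expansion gives

$$\mathbb E\|H_G-M\|_2^2=\sum_{s\ge1}\rho_s\frac{\|T_{s+2}\|_2^2}{s!},\qquad \sum_{q\ge0}\frac{\|T_q\|_2^2}{q!}\le n^5 .$$

Here $\rho_s=0$ for odd $s$, $\rho_0=1$, and $\rho_{s+2}=\rho_s(s+1)/(s+m)$. In particular, $(s+2)^2\rho_s$ decreases along even $s$ when $m\ge6$.

Fix an even $s_0\ge2/\gamma$. The terms with $s\ge s_0$ sum to at most $(s_0+2)^2\rho_{s_0}n^5=O(n^{-2})$. By Lemma 3.4, the other terms sum to $O(dn^{4\gamma}/m)=O(dn^{-3\gamma})$. ∎

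We return to the algorithm. Condition (2.4) is an approximate extremal position of the kind studied by Giannopoulos and Milman (2000). Let $\varphi(u)=\Phi(Bu)$ and $M=\mathbb E\nabla^2\varphi(\xi)$. For a unit vector $u$,

$$\frac{M[u]^2}{4\,\mathbb E\varphi(\xi)}\le\varphi(u)\le\mathbb E\varphi(\xi)=\frac12\operatorname{tr}M. \tag{3.9}$$

The first inequality follows from $M[u]=\mathbb E[(u^T\nabla\varphi(\xi))(u^T\xi)]$ and (3.2). The second follows from Jensen's inequality, and the equality from homogeneity and integration by parts.

**Lemma 3.6** *Suppose that $\nu^{-t}\|u\|^2\le\Phi(Bu)\le\nu^t\|u\|^2$ for a constant $t$. For any fixed $C$, condition (2.4) can be achieved with failure probability at most $\nu^{-C}$, in time $\nu^{O(1)}$ and with $O((d^2+n)\ell)$ bits.*

*Proof* Let $\varphi(u)=\Phi(BLu)$ and $\Gamma(L)=\mathbb E\varphi(\xi)-\log|\det L|$. Start at $L=\nu^{-t/2}I$, where $\Gamma=O(d\log\nu)$. Since

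$$\log|\det L|\le\tfrac d2\log\big(\nu^t\,\mathbb E\varphi(\xi)\big),$$

we have $\Gamma\ge-O(d\log\nu)$. Also, $\mathbb E\varphi(\xi)\le\nu^2$ as long as $\Gamma$ has not increased. In that case (3.9) gives $(\mathbb E\varphi(\xi)^2)^{1/2}\le2\nu^3$.

Polynomially many samples thus give an estimate $\hat M$ of $M=\mathbb E[\varphi(\xi)(\xi\xi^T-I)]$ with error at most $1/16$. Stop if $\|\hat M-I\|\le3/16$. If $\hat M$ has an eigenvalue below $13/16$, take a corresponding unit eigenvector $u$ and set $\eta=\nu^{-4}$. Otherwise take a top eigenvector and set $\eta=-\nu^{-4}$. Replace $L$ by $L(I+\eta uu^T)$.

Differentiating the Gaussian density twice shows that $\Gamma$ changes by

$$\eta(M[u]-1)+O(\nu^3\eta^2)\le-\nu^{-4}/10.$$

So the number of steps is polynomial. The bound on $\mathbb E\varphi(\xi)$ gives $\|L\|\le\nu^{O(1)}$. A step with $\eta>0$ does not decrease the least singular value of $L$. A step with $\eta<0$ occurs only when $M\succeq3I/4$, and then (3.9) gives $\|L^{-1}\|\le\nu^{O(1)}$. Hence $O(\ell)$ bits per entry suffice throughout. ∎

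**Lemma 3.7** *Suppose that $B_0$ satisfies the hypothesis of Lemma 3.6 and that $K$ can be sampled as in Lemma 3.1. With probability $1-O(\nu^{-10})$, Procedure 2.1 takes polynomial time and returns $O(1)$ batches whose sum $A'$ satisfies*

$$A'\preceq PQ,\qquad Q[h]\le PA'[h]\quad\text{for all }h\in\operatorname{range}B_0. \tag{3.10}$$

*Here $P$ is a power of $\nu$ whose exponent depends on $\delta$ but not on $t$.*

*Proof* Consider one attempt at Steps 2–4. By (2.4) and (3.9),

$$\|u\|^2/(8d)\le\Phi(Bu)\le d\|u\|^2. \tag{3.11}$$

In particular, Lemma 3.6 applies again after Step 4.

*Distribution of a probe.* When $\|G\|\le n^2$, the function of $s$ in Step 3(b) takes values in $[-n^6,n^6]$, by (3.2) and (3.11). Its derivative is $H(y+Vz)[v]$. Let $\mathcal S=\{z:1/2\le\|z\|\le1\}$. Relative to the uniform probability measure on the unit sphere times $\mathcal S$, the pair $(e,z)$ therefore has density

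$$\frac{H(y+Vz)[v]}{Z},\qquad Z=\frac{2mn^6(1+1/m)^m}{1-2^{-m}}\in[1,12n^7]. \tag{3.12}$$

The weight $w$ cancels the numerator.

*Success of an attempt.* Fix $y$, so that $\Phi(y)\le2n^{-4}$. For $\rho\in[1/2,1]$, the function $u\mapsto\Phi(y/\rho+Bu)$ differs from $\Phi(Bu)$ by $O(n^{-3/2})$ in Gaussian $L^2$. Its mean Hessian therefore lies between $I/2$ and $3I/2$, and it satisfies (3.7).

Let $\bar H$ be the average of $B^TH(y+BGz)B$ over $\mathcal S$. Homogeneity and Corollary 3.5, applied at each radius, give

$$\mathbb E\|\bar H-\bar M\|_2^2\le dn^{-2\gamma},\qquad I/2\preceq\bar M:=\mathbb E\bar H\preceq3I/2. \tag{3.13}$$

We next bound the loss caused by the trace test. Fix $e,z$ and condition on $Gz$. Let $u$ be a top unit eigenvector of $B^TH(y+BGz)B$. Failure of the test implies $(u^TGe)^2<dn^{-6}$. The variable $u^TGe$ is normal with standard deviation $\sin\angle(e,z)$, and the mean of the reciprocal of this sine is at most 2. Averaged over $e$, the failure probability is at most $2n^{-5/2}$.

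Set $Y=0$ for rejected probes. By (3.12), on the event $\|G\|\le n^2$,

$$Z\,\mathbb E[Y\mid G]=\bar H-\Delta,\qquad \Delta\succeq0,\quad \mathbb E\operatorname{tr}\Delta\le3n^{-3/2}.$$

Let $\bar Y$ be the mean of the $n^{30}$ probes. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ we have $\|G\|\le n^2$ and

$$\|\bar H-\bar M\|_2^2\le\frac{dn^{-\gamma}}{16},\qquad \operatorname{tr}\Delta\le\frac18,\qquad Z\big\|\bar Y-\mathbb E[Y\mid G]\big\|\le\frac1{16}.$$

Then $\bar Y[u]\ge\|u\|^2/(16Z)$ on a subspace of codimension at most $dn^{-\gamma}$. Every probe, whether stored or not, satisfies $Y\preceq\nu D$ for the final $D$. Thus $D[u]\ge\nu^{-9}\|u\|^2$ on that subspace, and Step 4 keeps the batch.

*Size.* Each stored probe multiplies $\det D$ by more than $\nu$, while $\nu^{-10}I\preceq D\preceq\nu^{37}I$. So a batch contains at most $47d$ pairs. At most $\lceil1/\gamma\rceil$ batches are kept, and each needs at most $\nu$ attempts except with probability $2^{-\nu}$.

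*Upper bound.* Now fix $G$ with $\|G\|\le n^2$ and fix $z\in\mathcal S$. By (3.2), $|h^T\nabla\Phi(y+Vz)|\le n^3\Phi(h)^{1/2}$. Integrate the derivative of this function along the chords of $\alpha n^{-2}(K-c)$ parallel to $h$. By (3.3),

$$\mathbb E_yH(y+Vz)[h]\le2n^6\alpha^{-1}|h|_K\Phi(h)^{1/2}\le2n^6\alpha^{-1}Q[h].$$

Together with (3.12), this bounds the expected value of $\operatorname{tr}(Q^{-1}\sum wH)$, summed over all accepted probes of an attempt, by $2n^{37}\alpha^{-1}$. Markov's inequality gives $A'\preceq P_1Q$ with $P_1=\nu^{54}$, except with probability $O(\nu^{-10})$.

*Lower bound.* Let $A_i$ be the matrix of the $i$th kept batch, let $E_i$ be the range of $B$ when that batch is formed, and put $A_{>i}=\sum_{j>i}A_j$. The eigenspaces in Step 4 split $h\in E_i$ as $h_1+h'$, where $h'\in E_{i+1}$. By (3.1) and (3.11), $Q[h_1]\le\nu^{12}A_i[h]$. If $Q\le P'A_{>i}$ on $E_{i+1}$, with $P'\ge1$, then

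$$Q[h]\le2Q[h_1]+4P'\big(A_{>i}[h]+P_1Q[h_1]\big)\le6\nu^{12}P_1P'\,(A_i+A_{>i})[h].$$

Backward induction proves (3.10) with $P=\nu^{67\lceil1/\gamma\rceil}$. ∎

**Lemma 3.8** *Suppose that $\nu^{-a}Q\preceq A_{\rm old}\preceq\nu^aQ$, and let $C_0$ be sufficiently large in terms of $a$ and $\delta$. With probability $1-O(\nu^{-7})$, Procedure 2.2 takes polynomial time and returns a record whose matrix satisfies*

$$\nu^{-3}P_0^{-1}Q\preceq A_{\rm new}\preceq\nu PQ. \tag{3.14}$$

*Proof* Let $r=\lfloor k/(16\log n)\rfloor$. We use the following theorem of Tropp (2011). If $U$ is a fixed $n\times r$ matrix with orthonormal columns and

$$4\big(\sqrt r+\sqrt{8\log(rn)}\big)^2\log r\le k\le n,$$

then the least singular value of $\Omega^TU$ is at least $0.4\sqrt{k/n}$, except with probability $O(1/r)$.

In each round, use the coordinates of $B_A$, so that $A=I$. Let the columns of $U$ be eigenvectors for the $r$ largest eigenvalues of $Q$, and let $\lambda$ be the least of these eigenvalues. With probability at least $1/2$, Tropp's estimate holds in all rounds of Step 1. Then every $h$ has a companion $e\in\operatorname{range}\Omega$, depending linearly on $U^Th$, such that

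$$U^Te=U^Th,\qquad \|e\|\le\sqrt n\,\|U^Th\|.$$

Suppose that $\lambda\ge n\nu P$. By (3.10), $A'[e]\ge\nu\|e\|^2$ on the $r$-dimensional space of companions. So the round multiplies $\det A$ by at least $\nu^r$. Throughout the procedure,

$$\nu^{-2a-3}P_0^{-1}Q\preceq A\preceq\nu PQ.$$

These bounds supply the hypothesis of Lemma 3.7, and they show that this case occurs only $O(n/r)$ times.

For large $C_0$, some round must therefore have $\lambda<n\nu P$. In that round $Q[h-e]\le4n^2\nu P\|h\|^2$, and (3.10) gives

$$Q[h]\le2PA'[e]+2Q[h-e]\le4PA'[h]+(4P^2+2)Q[h-e]\le P_0(A+A')[h].$$

Later rounds only increase $A$, so the test in Step 2 is passed. Thus more than $\nu$ restarts occur with probability at most $2^{-\nu}$, apart from failures of Lemma 3.7.

Whenever the test is passed, (3.1) gives $\operatorname{tr}(A^{-1}Q)\le2n^2P_0$, and hence $A\succeq Q/(2n^2P_0)$. The old matrix contributes at most $\nu^{-3}P_0^{-1}Q$. Removing it leaves (3.14). ∎

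The bounds in (3.14) do not depend on $a$. This prevents the metric from deteriorating between iterations, and leads to the main result.

**Theorem 3.9** *Fix $\delta\in(0,2/3)$, and suppose that* A1 *and* A2 *hold. Algorithm 2.1 can be implemented with $(n\ell)^{O(1)}$ bit operations and evaluations of $f$, and with*

$$O(n^{4/3+\delta}\ell)$$

*bits of storage, so that with probability at least $2/3$ it returns $x$ with $f(x)-\min f\le2^{-\ell}$. The constants and the exponent depend only on $\delta$.*

*Proof* On the ball of radius $3R$, the first two terms of (2.1) differ from $f(0)$ by at most $9\cdot2^{3\ell}$. Also $\chi(R)\ge1/6$ and $\chi(2R)\ge2\chi(R)$. So the initial $K$ lies between the balls of radii $R$ and $3R$, and the origin is central.

The function $\tilde f$ is $2^{-3\ell}$-strongly convex, $f\le\tilde f$, and $\min\tilde f\le\min f+2^{-\ell-1}$. Hence a returned point has the stated accuracy. If Step 1 does not stop, then $\tau-\min\tilde f\ge2^{-O(\ell)}$, so $K$ contains a ball of radius $2^{-O(\ell)}$.

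*One iteration.* Let $K'$ and $c'$ be produced by Step 3. The ratio $\operatorname{vol}K'/\operatorname{vol}K$ is the maximum of two independent uniform variables on $[0,1]$. It has mean $2/3$, and is at least $1/\nu$ except with probability $\nu^{-2}$. In that case (3.3) gives

$$|h|_K\le|h|_{K'}\le n\nu|h|_K. \tag{3.15}$$

Given $K'$, the point $c'$ is uniform in $K'$. Let $\bar c$ be the centroid and put $\eta=(n+1)\alpha$. With probability $(1-\eta)^n\ge1-\nu^{-2}$, we have $c'\in\bar c+(1-\eta)(K'-\bar c)$. Since $K'-K'\subset(n+1)(K'-\bar c)$, the point $c'$ is then central.

By (3.1) and (3.15), consecutive matrices $Q$ are within a factor $\nu^{16}$ of one another. Fix $a$ so that $\nu^a\ge\nu^{19}P_0$, and then fix $C_0$. By (3.14), the hypothesis of Lemma 3.8 persists from one iteration to the next.

The volume starts at $2^{O(n\ell)}$ and stays above $2^{-O(n\ell)}$ until the algorithm stops. By Markov's inequality, it stops within $O(\nu)$ iterations with probability at least $9/10$. The exceptional events above have total probability $O(1/\nu)$. A fixed polynomial time limit is imposed on all runs.

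*Rounding.* Use $C\ell$ bits per number, with $C$ sufficiently large. Each iteration and each attempt is analyzed conditionally on the data actually stored, so errors do not accumulate between them. Couple each random draw with an exact one. By Lemma 3.1, the total failure probability of these couplings can be made less than $1/10$.

An accepted probe has $H(y+Vz)[v]\ge n^{-6}\operatorname{tr}(B^THB)\ge2^{-O(\ell)}$. By the bounds on $H$, the equation in Step 3(b) of Procedure 2.1 then has slope at least $2^{-O(\ell)}$. The density (3.12) is at most $2^{O(\ell)}$, and $y$ is uniform in a body containing a ball of radius $2^{-O(\ell)}$. Except with negligible probability, therefore, $y+Vz$ stays $2^{-O(\ell)}$ away from zero and $z$ stays that far from the boundary of $\mathcal S$.

Lemma 3.1 now shows that rounding changes the represented matrices by at most $2^{-C\ell+O(\ell)}$. This is negligible compared with $\nu^{-O(1)}Q$. The remaining threshold tests have slack, so an error near a threshold affects only constants in the estimates.

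*Storage.* At most two records are present at a time. Each contains $O(n^{1/3}\log n)$ batches of $O(nm)$ numbers. The explicit matrices contain $O(k^2)$ numbers, and $\Omega$ is specified by $n$ signs and $k$ indices. The routines of Lemma 3.1 are nested to constant depth. The total is

$$O\big((n^{4/3}m\log n+k^2)\ell\big)=O(n^{4/3+\delta}\ell)$$

bits. ∎

Repeating the algorithm and retaining the best point reduces the failure probability geometrically.

## 4 Further discussion

Theorem 3.9 permits arbitrary small errors in the oracle, so the algorithm can call a second copy of itself. This extends the result to equations with nonsymmetric Jacobians. We use the following assumptions.

**A3** Problem (1.1) has a solution $x^*$ with $\|x^*\|\le2^\ell$.

**A4** There is a function $\Psi(x,y)$, convex in $x$ and concave in $y$, such that $\Psi(x,x)=0$ and $F(x)=\nabla_x\Psi(x,y)|_{y=x}$.

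**A5** There is a convex function $p$ that vanishes on $X$ and satisfies $p(x)\ge2^{-\ell}\min\{1,\operatorname{dist}(x,X)^3\}$.

**A6** Both $\Psi$ and $p$ satisfy A2 and are given by value oracles as in Sect. 3.

**Remark 4.1** Assumption A4 holds for a gradient $\nabla f$, with $\Psi=f(x)-f(y)$. It holds for a skew-symmetric linear mapping $S$, with $\Psi=x^TSy$. It also holds for the mapping $(\nabla_u\mathcal L,-\nabla_v\mathcal L)$ of a convex–concave function $\mathcal L$, with $\Psi((u,v),(u',v'))=\mathcal L(u,v')-\mathcal L(u',v)$, and for sums of such mappings. Every maximal monotone mapping has a saddle representation (Krauss 1985), but that representation need not satisfy A6. For a box $X=\{l\le x\le u\}$, one can take $p(x)=\sum_i(\chi(x_i-u_i)+\chi(l_i-x_i))$ after enlarging $\ell$ by a constant factor.

For $\mu=2^{-C\ell}$, with $C$ a sufficiently large constant, put

$$\Psi_\mu(x,y)=\Psi(x,y)+p(x)-p(y)+\frac\mu2(\|x\|^2-\|y\|^2),\qquad g(x)=\max_y\Psi_\mu(x,y).$$

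We call *Algorithm 4.1* the method that applies Algorithm 2.1 to $g$, and obtains each value of $g$ by applying Algorithm 2.1 to $-\Psi_\mu(x,\cdot)$. Let $P_X$ denote the projection onto $X$.

**Theorem 4.1** *Fix $\delta\in(0,2/3)$, and suppose that* A3–A6 *hold. With $(n\ell)^{O(1)}$ bit operations and evaluations of $\Psi$ and $p$, and with $O(n^{4/3+\delta}\ell)$ bits of storage, Algorithm 4.1 finds, with probability at least $2/3$, a point $x$ such that*

$$\|x-P_X[x]\|\le2^{-\ell},\qquad \|F(P_X[x])\|\le2^{-\ell}.$$

*Proof* Let $F_\mu(x)=F(x)+\nabla p(x)+\mu x$. Since $\Psi_\mu$ vanishes on the diagonal, convexity and concavity give

$$F_\mu(y)^T(x-y)+\frac\mu2\|x-y\|^2\le\Psi_\mu(x,y)\le F_\mu(x)^T(x-y).$$

Thus $F_\mu$ is strongly monotone. Its zero $x_\mu$ satisfies

$$g(x_\mu)=0,\qquad g(x)\ge\frac\mu2\|x-x_\mu\|^2. \tag{4.1}$$

Pairing $F_\mu(x_\mu)=0$ with $x_\mu-x^*$ gives $p(x_\mu)+\mu x_\mu^T(x_\mu-x^*)\le0$. Hence $\|x_\mu\|\le R$ and $p(x_\mu)\le\mu R^2/4$. Since $\|\nabla p\|^2\le2^{\ell+1}p$, we obtain

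$$\|F(x_\mu)\|\le(2^\ell\mu)^{1/2}R+\mu R,\qquad \operatorname{dist}(x_\mu,X)\le(2^\ell\mu R^2)^{1/3}. \tag{4.2}$$

The function $g$ is convex. By strong concavity, the maximizer $y(x)$ is $2^{O(\ell)}$-Lipschitz, and $y(x_\mu)=x_\mu$. The Hessian of $g$ is

$$\nabla^2_{xx}\Psi_\mu-\nabla^2_{xy}\Psi_\mu\,(\nabla^2_{yy}\Psi_\mu)^{-1}\nabla^2_{yx}\Psi_\mu,$$

evaluated at $(x,y(x))$. So $g$ satisfies A1 and A2 with $O(\ell)$ in place of $\ell$. The same is true of $-\Psi_\mu(x,\cdot)$ for $\|x\|\le2^{O(\ell)}$.

Repeat each inner computation $O(\log\nu)$ times, so that all answers are accurate with probability at least $99/100$. Two runs of the outer algorithm then give $g(x)\le\mu^3/2$ with probability at least $2/3$. The running times multiply and the storage bounds add. By (4.1), $\|x-x_\mu\|\le\mu$. The mapping $F$ is $2^{\ell+1}$-Lipschitz, so (4.2) gives both conclusions when $C$ is large enough. ∎

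## 5 Conclusion

For convex functions with a bounded and Lipschitz continuous Hessian, the space of $O(n^{1/3+\delta})$ vectors suffices for a randomized method whose complexity is polynomial in the dimension and in the logarithms of the data and the accuracy. The same holds for the monotone equations described by A3–A6. Quadratic storage is therefore not necessary for polynomial complexity in these classes.

The degree of the polynomial is large, and we make no claim of practical efficiency. Three questions remain open. The exponent $4/3$ comes from balancing the $k^2$ numbers of Lemma 3.6 against roughly $n/k$ batches, so achieving (2.4) with less storage would lower it. Smoothness is used to read Hessians accurately, and we do not know whether it can be removed. Finally, the gauge (2.2) uses function values, and a different construction would be needed for general monotone equations given only by values of $F$.
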